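# A Short Proof of Sample-Efficient Tomography for Matrix Product Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography of a general state of $n$ qudits needs exponentially many copies, but a matrix product operator (MPO) of bond dimension $\bar r$ has at most $nd^2\bar r^2$ parameters. Qin, Jameson, Goldar, Wakin, Gong and Zhu showed that this count governs the sample complexity. With a spherical $t$-design measurement of sufficiently high order, constrained least squares reaches Frobenius error $\epsilon$ from $O(nd^2\bar r^2\log n/\epsilon^2)$ copies.

We give a short proof of their theorem. One Taylor expansion controls the noise in a fixed direction. Cramer's rule and a count of monomials then control all directions at once. No covering number or canonical form is needed. The proof gives explicit constants under a weaker condition on $t$, and it yields their companion theorem for 2-designs without any assumption on the smallest outcome probability.

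## I. Introduction

A system of $n\ge2$ qudits of dimension $d\ge2$ has a Hilbert space of dimension $D=d^n$. Its state is a positive semidefinite matrix $\rho^\star\in\mathbb C^{D\times D}$ of trace one. Measuring one copy with a positive operator-valued measure (POVM) $\{A_1,\dots,A_K\}$ returns outcome $k$ with probability $p_k=\operatorname{tr}(A_k\rho^\star)$. Quantum state tomography asks for an estimate of $\rho^\star$ from the frequencies $\widehat p_k$ observed on $M$ independent copies.

To avoid an exponential $M$, one restricts the class of states. A matrix $\rho$ is an MPO with ranks $\mathbf r=(r_1,\dots,r_{n-1})$ if it can be written as

$$
\rho(i_1\cdots i_n,\,j_1\cdots j_n)=X_1^{i_1,j_1}\cdots X_n^{i_n,j_n},\qquad X_\ell^{i,j}\in\mathbb C^{r_{\ell-1}\times r_\ell},\quad r_0=r_n=1. \tag{1}
$$

Let $\bar r=\max_\ell r_\ell$, and let $\mathbb X_{\mathbf r}$ be the set of such matrices that are Hermitian and have trace one.

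For Haar-random bases, a sample bound of order $n^3d^2\bar r^2\log n/\epsilon^2$ was obtained in [2]. Qin et al. [1] reduced $n^3$ to $n$ by measuring with a spherical $t$-design. Their main result [1, Theorem 2] concerns the least-squares estimator $\widehat\rho$ over $\mathbb X_{\mathbf r}$. It states that

$$
\|\widehat\rho-\rho^\star\|_F\lesssim\sqrt{\frac{nd^2\bar r^2\log n}{M}}\quad\text{with probability }1-e^{-\Omega(nd^2\bar r^2\log n)}, \tag{2}
$$

provided that $M=\Omega(nd^2\bar r^2\log n)$ and

$$
t\ \ge\ 6+\frac{2\theta\beta}{\log\frac1{4\theta}}. \tag{3}
$$

Here $\theta$ has the order of the error bound in (2). The coherence $\beta$ is the largest value of $K|\operatorname{tr}(A_kH)|$ over all $k$ and all traceless Hermitian MPOs $H$ with ranks $4\mathbf r+1$ and $\|H\|_F=1$.

Later work treats Haar-random classical shadows [3], factorized models [4], two-dimensional networks [5] and noisy observations [6]; see the survey [7]. The general theorems in [3] and [4], like the proof in [1], rest on covering numbers. Neither gives the trade-off (3). In [3] the Haar measure supplies moments of all orders. The hypotheses in [4] hold for every 3-design, which by Proposition 1 below is not enough for (2).

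### A. Main contributions

A proof of (2) has to answer two questions.

1. *Why does the noise in one direction concentrate when only finitely many of its moments are known?*
2. *Why is it enough to control $e^{O(nd^2\bar r^2\log n)}$ directions?*

Table I compares the answers in [1] with those given here.

**Table I. Comparison of the two proofs.**

| | Qin et al. [1] | This paper |
|---|---|---|
| One direction | A special multinomial inequality, whose hypothesis is checked using a tilted measure, absolute moments, truncation, Stirling's formula and two auxiliary functions | Taylor's formula with Lagrange remainder |
| All directions | Left-canonical form, a net for each factor, telescoping, and restoration of Hermiticity and zero trace | Cramer's rule and a count of monomials |
| Design order | $6+2\theta\beta/\log\frac1{4\theta}$ | $4+\theta\beta/\log\frac1{2\theta}$ |

*The first simplification, in Section II, is to stop the exponential series at the last even moment that the design controls.* The Lagrange remainder then produces the condition on $t$ directly. This is a higher-order form of the usual proof of Bernstein-type inequalities. The moment bound it uses appears in [1, Lemma 5], and Helsen and Walter [11] proved related estimates for Haar measurements. We reprove that bound in a few lines.

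*The second simplification, in Section III, is to replace the net by a norming set.* The only feature of (1) that this uses is that it is a polynomial of degree $n$ in few variables. The device is known. Barvinok [8] used tensor powers to find small norming sets. Altschuler and Parrilo [9, Section 4.1] combined tensor powers with maximal-determinant (Fekete) points on varieties. Zhang and Kileel [10] used such sets in place of nets for sketching, including for tensor networks. We prove the case we need directly, without their algebraic geometry.

The only outside result used for the recovery theorems is the classical Haar integral in (5). The lower bound and the algorithms in [1] are separate results and are not treated here.

### B. Notation

We write $\dagger$ for the conjugate transpose and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Throughout,

$$
P=nd^2\bar r^2,\qquad N=\lceil P\log(n+1)\rceil,\qquad\text{so that}\quad P\log n\le N\le 2P\log n. \tag{4}
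$$

## II. Informationally Complete POVM

**Definition 1.** Unit vectors $w_1,\dots,w_K\in\mathbb C^D$ form a *spherical $t$-design* if, for every $m\le t$, the average of $(w_kw_k^\dagger)^{\otimes m}$ over $k$ equals the Haar integral $\int(ww^\dagger)^{\otimes m}dw$. The associated POVM is $A_k=\frac DKw_kw_k^\dagger$.

This Haar integral is the sum of the $m!$ operators that permute the tensor factors, divided by $D(D+1)\cdots(D+m-1)$ [12]. Hence, for $m\le t$ and any matrices $B_1,\dots,B_m$,

$$
\frac1K\sum_{k=1}^K\prod_{i=1}^m w_k^\dagger B_iw_k=\frac1{D(D+1)\cdots(D+m-1)}\sum_{\pi\in S_m}\ \prod_{\text{cycles }(i_1\cdots i_c)\text{ of }\pi}\operatorname{tr}(B_{i_1}\cdots B_{i_c}). \tag{5}
$$

Define the linear functionals

$$
u_k(H)=K\operatorname{tr}(A_kH)=D\,w_k^\dagger Hw_k .
$$

For traceless Hermitian $H$, the case $m=2$ of (5) reads

$$
\frac1K\sum_{k=1}^Ku_k(H)^2=\frac D{D+1}\|H\|_F^2. \tag{6}
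$$

Let $\gamma_{\max}=K\max_kp_k$. Put $\gamma=\gamma_{\max}$ if $t=2$, and $\gamma=\min\{\gamma_{\max},6\}$ if $t\ge3$. The first lemma describes the noise from a single copy.

**Lemma 1.** *Let $t\ge2$, and let $H$ be traceless and Hermitian with $\|H\|_F=1$ and $\max_k|u_k(H)|\le\beta$. Let $u=u_k(H)$, where $k$ is drawn with probability $p_k$. Then*

$$
\mathbb E\,e^{\theta(u-\mathbb Eu)}\le e^{v\theta^2}
$$

*in each of the following cases:*

*(i) $\theta>0$ and $v=\frac12\gamma e^{\theta\beta}$;*

*(ii) $0<\theta\le\frac14$, $\ t\ge4+\theta\beta/\log\frac1{2\theta}$, and $v=9$.*

See Appendix A for the proof.

## III. Stable Recovery of Matrix Product Operators

Fix a state $\rho^\star\in\mathbb X_{\mathbf r}$, and measure $M$ copies with a $t$-design POVM, where $t\ge2$. The estimator is

$$
\widehat\rho\in\operatorname*{arg\,min}_{\rho\in\mathbb X_{\mathbf r}}\,g(\rho),\qquad g(\rho)=\sum_{k=1}^K\big(\operatorname{tr}(A_k\rho)-\widehat p_k\big)^2 .
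$$

**Main results.** We start, as in [1], from the usual comparison of $g(\widehat\rho)$ with $g(\rho^\star)$. The noise enters through the random linear functional

$$
Z(H)=\sum_{k=1}^K(\widehat p_k-p_k)\,u_k(H).
$$

Expanding the squares and using (6) gives, for every $\rho\in\mathbb X_{\mathbf r}$,

$$
K\big(g(\rho)-g(\rho^\star)\big)=\frac D{D+1}\|\rho-\rho^\star\|_F^2-2Z(\rho-\rho^\star). \tag{7}
$$

Let $\mathbb S$ be the closure of the set of directions

$$
\left\{\frac{\rho-\rho^\star}{\|\rho-\rho^\star\|_F}\ :\ \rho\in\mathbb X_{\mathbf r},\ \rho\ne\rho^\star\right\}.
$$

The left side of (7) is at most zero at $\rho=\widehat\rho$, and $2(D+1)/D\le3$. Therefore

$$
\|\widehat\rho-\rho^\star\|_F\le3\max_{H\in\mathbb S}|Z(H)|. \tag{8}
$$

A difference of two MPOs with ranks $\mathbf r$ is an MPO with ranks $2\mathbf r$, by taking direct sums of the factors. Padding with zeros makes the ranks $4\mathbf r+1$. Thus $|u_k|\le\beta$ on $\mathbb S$, and Lemma 1 applies to $\pm H$ for every $H\in\mathbb S$.

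The second lemma reduces the maximum in (8) to a fixed finite set.

**Lemma 2.** *There are $H_1,\dots,H_L\in\mathbb S$ with $L\le e^{2N}$ such that every linear functional $f:\mathbb C^{D\times D}\to\mathbb C$ satisfies*

$$
\max_{H\in\mathbb S}|f(H)|\le e^2\max_{j\le L}|f(H_j)| .
$$

Appendix B contains the proof. Both theorems below follow from the two lemmas by a union bound, carried out in Appendix C.

**Case (i): 2-designs.**

**Theorem 1.** *If $t\ge2$ and $M\ge\beta^2N/\gamma$, then with probability at least $1-2e^{-N}$,*

$$
\|\widehat\rho-\rho^\star\|_F\le100\sqrt{\gamma N/M}.
$$

This contains [1, Theorem 1]. That theorem assumes $M=\Omega(\beta^2N\gamma_{\max}/\gamma_{\min}^2)$ with $\gamma_{\min}=K\min_kp_k$, and we have $\gamma_{\min}\le1\le\gamma\le\gamma_{\max}$. Theorem 1 also shows that a 3-design achieves (2) once $M\ge\beta^2N$. The corresponding high-accuracy statement in [1] uses a 7-design.

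**Case (ii): general $t$-designs.**

**Theorem 2.** *Let $0<\theta\le\frac14$, and suppose that*

$$
t\ \ge\ 4+\frac{\theta\beta}{\log\frac1{2\theta}}. \tag{9}
$$

*Then for every $M\ge1$, with probability at least $1-2e^{-N}$,*

$$
\|\widehat\rho-\rho^\star\|_F\le200\Big(\theta+\frac N{M\theta}\Big).
$$

*In particular, if $\theta=c\sqrt{N/M}$ with $c>0$ and $M\ge16c^2N$, the bound is $200\,(c+c^{-1})\sqrt{N/M}$.*

This contains [1, Theorem 2]. Condition (3) implies (9) for the same $\theta$. In [1, Appendix D] that parameter is defined as

$$
\theta=\frac{c_1}{4\,\mathbb Eu^2}\sqrt{\frac{P\log n}{M}}\le\frac1{1440},
$$

where $c_1$ is an absolute constant and $\frac13\le\mathbb Eu^2\le3$. By (4), the corresponding $c$ lies between two positive absolute constants, so Theorem 2 gives (2).

The statement in [1] displays only the upper bound $\theta\lesssim\sqrt{P\log n/M}$. This cannot be read as allowing arbitrarily small $\theta$. If it did, every 7-design would satisfy (3), but no fixed order suffices for (2).

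**Proposition 1.** *Fix $t\ge2$. Take $d=2$, $\mathbf r=(n,\dots,n)$, $M=n^4$ and $\rho^\star=I/D$. For all large $n$ there is a $t$-design for which $\|\widehat\rho-\rho^\star\|_F\ge\frac14$ with probability at least $\frac23\,2^{-4tn^3}$.*

In this example, (2) would give an error tending to zero, with failure probability $e^{-\Omega(n^3\log n)}$. The proposition is proved in Appendix D and plays no part in the proofs of the theorems.

## IV. Conclusion

The recovery guarantees of [1] follow from a Taylor estimate for one copy and a dimension count. The same proof covers any family of Hermitian trace-one matrices lying in the image of a polynomial map of degree $q\ge1$ in $P$ variables. One takes $N=\lceil P\log(q+1)\rceil$ and $\beta=\max_k\max_{H\in\mathbb S}|u_k(H)|$. This includes periodic MPOs and other tensor networks with loops, for which the left-canonical form is not available.

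## Appendix A. Proof of Lemma 1

For $m\le t-1$, apply (5) with $m+1$ factors to

$$
\mathbb Eu^m=\frac{D^{m+1}}K\sum_{k=1}^K(w_k^\dagger\rho^\star w_k)(w_k^\dagger Hw_k)^m .
$$

Every trace that appears has modulus at most one. For cycles of length one, this holds because $\operatorname{tr}H=0$ and $\operatorname{tr}\rho^\star=1$. For cycles of length $c\ge2$, it follows from $|\operatorname{tr}(B_1\cdots B_c)|\le\prod_i\|B_i\|_F$. The denominator in (5) is at least $D^{m+1}$, so

$$
|\mathbb Eu^m|\le(m+1)!\qquad(m\le t-1). \tag{10}
$$

Let $s\ge2$ be even. Since $u^s\ge0$ and $|u|\le\beta$, Taylor's formula with Lagrange remainder gives

$$
\mathbb Ee^{\theta u}\le1+\theta\,\mathbb Eu+R\le e^{\theta\,\mathbb Eu+R},\qquad R=\sum_{m=2}^{s-1}\frac{\theta^m\,\mathbb Eu^m}{m!}+e^{\theta\beta}\,\frac{\theta^s\,\mathbb Eu^s}{s!}.
$$

It remains to choose $s$ so that $R\le v\theta^2$.

*(i)* Take $s=2$. By (6), $\mathbb Eu^2\le\gamma_{\max}$. By (10), $\mathbb Eu^2\le6$ when $t\ge3$. Hence $R\le\frac12\gamma e^{\theta\beta}\theta^2$.

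*(ii)* Take the even $s\in\{t-2,t-1\}$. The hypothesis on $t$ says that $e^{\theta\beta}(2\theta)^{t-4}\le1$, and $s-2\ge t-4\ge0$. Using (10) and $m+1\le3\cdot2^{m-2}$ for $m\ge2$, we get

$$
R\le3\theta^2\Big(\sum_{m\ge2}(2\theta)^{m-2}+e^{\theta\beta}(2\theta)^{s-2}\Big)\le3\theta^2(2+1)=9\theta^2 .\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 2

Let $V$ be the complex span of $\{H^{\otimes N}:H\in\mathbb S\}$, and let $L=\dim V$. By (1), an MPO is a polynomial $\rho(x)$ of degree $n$ in at most $P$ complex variables. Hence

$$
(\rho(x)-\rho^\star)^{\otimes N}=\sum_{|\alpha|\le nN}x^\alpha\,C_\alpha
$$

for fixed tensors $C_\alpha$, one for each monomial. Their span is closed under scaling and limits, so it contains $V$. By the binomial theorem and (4),

$$
L\le\binom{nN+P}{P}\le n^P\Big(1+\frac1n\Big)^{nN+P}\le(n+1)^Pe^N\le e^{2N}.
$$

The set $\mathbb S$ is compact and nonempty. Choose $H_1,\dots,H_L\in\mathbb S$ to maximize $|\det(H_1^{\otimes N},\dots,H_L^{\otimes N})|$, computed in a fixed basis of $V$. The maximum is positive because the tensor powers span $V$. By Cramer's rule and maximality, every $H\in\mathbb S$ satisfies

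$$
H^{\otimes N}=\sum_{j=1}^Lc_jH_j^{\otimes N}\qquad\text{with all }|c_j|\le1 .
$$

Applying $f^{\otimes N}$ gives $|f(H)|^N\le L\max_j|f(H_j)|^N$. Now take $N$-th roots. $\blacksquare$

## Appendix C. Proof of Theorems 1 and 2

Let $\theta$ and $v$ be as in either case of Lemma 1, and put $\tau=v\theta+3N/(M\theta)$. For fixed $H\in\mathbb S$, the variable $MZ(H)$ is a sum of $M$ independent copies of $u-\mathbb Eu$. Markov's inequality and Lemma 1, applied to $H$ and $-H$, give

$$
\mathbb P\big(|Z(H)|>\tau\big)\le2e^{Mv\theta^2-M\theta\tau}=2e^{-3N}.
$$

The matrices $H_j$ of Lemma 2 do not depend on the data, and there are at most $e^{2N}$ of them. So with probability at least $1-2e^{-N}$, we have $|Z(H_j)|\le\tau$ for all $j$. On this event, (8) and Lemma 2 give

$$
\|\widehat\rho-\rho^\star\|_F\le3e^2\Big(v\theta+\frac{3N}{M\theta}\Big).
$$

For Theorem 2, use case (ii), where $v=9$, and note that $27e^2<200$.

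For Theorem 1, use case (i) with $\theta=\sqrt{N/(\gamma M)}$. The hypothesis on $M$ gives $\theta\beta\le1$, so $v\le e\gamma/2$. Finally, $3e^2(e/2+3)<100$. $\blacksquare$

## Appendix D. Proof of Proposition 1

We use the following case of Kane's theorem [13, Theorem 10]. Let $\mathcal F$ be a unitarily invariant space of continuous, real, mean-zero functions on the unit sphere of $\mathbb C^D$, of finite dimension $m>1$. Then for every $K>m(m-1)$ there are $K$ points on the sphere over which every function in $\mathcal F$ sums to zero.

Apply this to the mean-zero functions of the form $w\mapsto\operatorname{tr}(B(ww^\dagger)^{\otimes t})$ with $B$ Hermitian. Here $1<m\le D^{2t}$, so there is a $t$-design with $K=D^{4t}$. Repeated vectors can be made distinct by changing their phases. Rotate the design so that $w_1$ is a product vector. Then $\sigma=w_1w_1^\dagger$ lies in $\mathbb X_{\mathbf r}$.

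Under $\rho^\star=I/D$, the outcomes $k_1,\dots,k_M$ are uniform. Condition on $k_1=\dots=k_{n^2}=1$, which has probability $K^{-n^2}=2^{-4tn^3}$. Put $W=\frac1M\sum_iw_{k_i}w_{k_i}^\dagger$, so that $Z(H)=D\operatorname{tr}(WH)$ for traceless $H$. In the sum

$$
\|W\|_F^2=\frac1{M^2}\sum_{i,j}|w_{k_i}^\dagger w_{k_j}|^2,
$$

at most $2M$ terms have $i=j$ or $i,j\le n^2$. Each other term has conditional mean $1/D$. The conditional mean of $\|W\|_F^2$ is therefore at most $2/n^4+1/D\le3/n^4$ for large $n$. By Markov's inequality, $\|W\|_F\le3/n^2$ with conditional probability at least $\frac23$.

The conditioning also gives $Z(\sigma-\rho^\star)=D\,w_1^\dagger Ww_1-1\ge D/n^2-1$. Since $g(\widehat\rho)\le g(\sigma)$, identity (7) shows that, whenever $\|W\|_F\le3/n^2$,

$$
\frac{6D}{n^2}\|\widehat\rho-\rho^\star\|_F\ \ge\ 2Z(\widehat\rho-\rho^\star)\ \ge\ 2Z(\sigma-\rho^\star)-\|\sigma-\rho^\star\|_F^2\ \ge\ \frac{2D}{n^2}-3 .
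$$

Thus $\|\widehat\rho-\rho^\star\|_F\ge\frac13-\frac{n^2}{2D}\ge\frac14$ for large $n$. $\blacksquare$
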